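\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[Indicators are easier than their surrogates]{Indicators Are Easier than Their Surrogates in Convex Submodular Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
G\'omez and Han showed that inference in a convex Markov random field remains polynomially solvable when every variable carries an $\ell_0$ penalty. We ask whether this is also true of the continuous penalties that usually stand in for $\ell_0$. It is not: with SCAD, MCP, $\ell_p$ or logarithmic penalties, total variation denoising becomes NP-hard. With the Huber potential, penalizing one pixel of an unweighted square grid is enough. Both results belong to a dichotomy. For piecewise polynomial data and any even convex edge potential that is not $C^2$, the problem is polynomially solvable if the penalty is piecewise convex, and NP-hard otherwise. As a by-product, minimizing a separable quadratic over an order polytope is NP-hard.
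\end{abstract}
\maketitle

\section{Introduction}
Let $(\mathcal V,\mathcal E)$ be an undirected graph. This paper is about the complexity of
\begin{equation}\label{eq:main}
\min_{\bm\ell\le\bm x\le\bm u}\ \sum_{i\in\mathcal V}\Big[w_i(x_i-a_i)^2+\lambda_i\phi(x_i)\Big]+\sum_{[i,j]\in\mathcal E}c_{ij}\,g(x_i-x_j),
\end{equation}
in which:
\begin{enumerate}
\item the \emph{potential} $g$, which is even and convex, and the \emph{penalty} $\phi\ge0$ are fixed functions on $\R$;
\item the graph, the observations $\bm a$, the weights $\bm w>\bm 0$ and $\bm\lambda,\bm c\ge\bm 0$, and the possibly infinite bounds form the input.
\end{enumerate}
The objective is submodular for every $\phi$. When $\bm\lambda=\bm 0$ it is also convex, and \eqref{eq:main} is the classical inference problem for a Markov random field (MRF) \cite{Hoc01}.

G\'omez and Han \cite{GH} proved that indicator variables can be added to a convex submodular function without losing polynomial solvability. They split each indicator into two binary variables that record the sign of $x_i$, and show that the resulting value function is submodular. Hence \eqref{eq:main} is tractable for the $\ell_0$ penalty $\phi(x)=\mathbf 1[x\neq0]$. In statistics this penalty is commonly replaced by a continuous surrogate such as SCAD \cite{FL} or MCP \cite{Zha}, in part because the surrogate is thought to be easier to optimize. Surrogates are known to be NP-hard for general least squares \cite{CGWY,CYW}, but there $\ell_0$ is hard as well. The result of \cite{GH} raises the reverse question: \emph{where the indicator is easy, which other penalties are?}

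The known algorithms for general $\phi$ discretize the variables. Minimum cuts solve the discretized problem in time polynomial in the number of labels \cite{AHO,Ish}. Bach \cite{Bach19} and Axelrod, Liu and Sidford \cite{ALS} minimize any Lipschitz submodular function to accuracy $\varepsilon$ in time polynomial in $1/\varepsilon$, and Bach \cite{Bach18} applies this approach to nonconvex isotonic regression. These bounds are pseudo-polynomial. If arbitrary vertex functions are supplied with the input, nothing better is possible even for one vertex. That observation says nothing about \eqref{eq:main}, where $\phi$ is a fixed elementary function.

There are also hardness results for quadratic programs with little nonconvexity or little coupling. One negative eigenvalue suffices over a polytope \cite{PV}, and treewidth two suffices over a box \cite{DK}. Those results do not concern submodular objectives on a box. For submodular quadratics on a box, Burer, Natarajan and Willemsen \cite{BNW} show that a natural semidefinite relaxation is exact up to dimension three and not beyond.

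\subsection*{Contributions} We prove two classifications.

\subsubsection*{1. If $g$ is piecewise polynomial and not $C^2$, then a piecewise polynomial penalty is tractable exactly when it is piecewise convex, unless $\mathrm P=\mathrm{NP}$}\ \\

The tractable half is the argument of \cite{GH}, so our result says that this argument reaches every tractable penalty. The hard half needs only one point where $\phi''<0$, and it also covers nonpolynomial penalties. In the total variation model, therefore, $\ell_0$ and capped $\ell_1$ are easy, while SCAD, MCP, $\ell_p$ with $0<p<1$, and the logarithmic penalty are NP-hard.

\subsubsection*{2. If $g$ is piecewise quadratic, then a single penalized vertex makes \eqref{eq:main} NP-hard, except when $g$ is quadratic, $g$ is piecewise linear, or $\phi$ is piecewise convex}\ \\

The exceptions include the Gaussian and total variation potentials, the two featured in \cite{GH}. The Huber potential interpolates between them. It is nevertheless hard, even on a square grid with equal edge weights and equal data weights.

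Both reductions build an energy whose minimizers encode all $2^n$ sign vectors. Encoding \textsc{Partition} by two slightly different copies of such a counter is an idea of Disser and Skutella \cite{DS}, whose counters go back to Zadeh \cite{Zad}. Exponentially many breakpoints also occur in parametric flows with piecewise quadratic costs \cite{KW}. Our task is to give all $2^n$ states the same energy, using one fixed potential and one fixed penalty.

\subsection*{Outline} Definitions and common tools are in \S\ref{sec:pre}, and \S\ref{sec:app} places the usual MRF models within them. Potentials with a kink are treated in \S\ref{sec:tv} and a single penalized vertex in \S\ref{sec:one}. The classifications are assembled in \S\ref{sec:class}, and \S\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{Definitions and notation}
Write $[s]_+=\max\{s,0\}$ and $[s]_-=\max\{-s,0\}$. A function on $\R$ is \emph{piecewise polynomial} if it is lower semicontinuous, has finitely many rational breakpoints with rational values, and is a rational polynomial on each remaining open interval. It is \emph{piecewise convex} if it is convex on each of these intervals. Throughout, $g$ is even, convex and piecewise polynomial, with $g(0)=0$. A \emph{kink} of $g$ is a point where it is not differentiable.

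\begin{definition}
A rational $\bar x$ is a \emph{concave point} of $\phi$ if $\phi$ is $C^3$ near $\bar x$, $\phi''(\bar x)<0$, and $\phi(\bar x),\phi'(\bar x),\phi''(\bar x)$ can be computed to $k$ bits in time polynomial in $k$.
\end{definition}

A piecewise polynomial function is either piecewise convex or has a concave point.

All input is rational and written in binary, including a tolerance $\varepsilon>0$. A problem is \emph{polynomially solvable} if a feasible point within $\varepsilon$ of the optimal value can be found in polynomial time. It is \emph{NP-hard} if computing the optimal value to within $\varepsilon$ is NP-hard. Vertex $i$ is \emph{penalized} if $\lambda_i>0$. Constants in $O(\cdot)$ depend only on $g$ and $\phi$.

\subsection{Piecewise convex penalties}
The next statement is the reduction of G\'omez and Han with more labels and inexact evaluation. We include its proof for completeness.

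\begin{proposition}[after \cite{GH}]\label{prop:easy}
If $\phi$ is piecewise polynomial and piecewise convex, then \eqref{eq:main} is polynomially solvable.
\end{proposition}
\begin{proof}
All terms are nonnegative and $\bm w>\bm 0$, so infinite bounds can be replaced by finite ones of polynomial length. List the breakpoints of $\phi$ and the closures of its pieces from left to right, keeping their nonempty intersections $I_{i1},I_{i2},\dots$ with $[\ell_i,u_i]$. Each $I_{ik}$ carries a convex polynomial that is at least $\phi$, and every point has a label $k$ for which equality holds.

For a label vector $\bm k$, let $v(\bm k)$ be the minimum of the corresponding convex objective over $\prod_iI_{ik_i}$. Then $\min v$ is the value of \eqref{eq:main}. Each set $\{(x,k):x\in I_{ik}\}$ is a chain, so the objective is submodular in $(\bm x,\bm k)$ on a lattice. Partial minimization preserves submodularity \cite{Top}, so $v$ is submodular.

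Identify $\bm k$ with $S=\{(i,k):k\le k_i\}$. These sets form a ring family on $N=O(|\mathcal V|)$ elements. The ellipsoid method computes a value $\tilde v(S)$ within $\delta$ of $v(S)$. For incomparable $S,T$ we have $|S\cup T|^2+|S\cap T|^2-|S|^2-|T|^2\ge2$. Hence $\tilde v(S)-2\delta|S|^2$ is submodular, and it can be minimized over the ring family in polynomial time \cite{GLS}. The loss is $O(N^2\delta)$.
\end{proof}

\subsection{Selectors}
Call a positive rational vector $\bm r\in\R^n$ \emph{admissible} if $r_1\le1/4$ and $r_{k+1}\le r_k/4$ for all $k<n$. Put
\[
Z(\bm r)=\Big\{\sum_{k=1}^n\sigma_kr_k:\ \bm\sigma\in\{-1,1\}^n\Big\}\subset[-\tfrac13,\tfrac13].
\]

\begin{definition}
A \emph{selector} for $\bm r$ is a function $E$ of finitely many variables in $[-1,1]$, one of which is the \emph{output} $\xi_0$, together with rationals $E_0$ and $\rho>0$, such that
\begin{itemize}
\item[(S1)] $E\ge E_0+\rho\dist(\xi_0,Z(\bm r))^2$ everywhere;
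\item[(S2)] for each $\xi_0\in Z(\bm r)$, some choice of the other variables gives $E=E_0$.
\end{itemize}
\end{definition}

The NP-complete problem \textsc{Partition} asks whether positive integers $b_1,\dots,b_n$ admit signs with $\sum_k\sigma_kb_k=0$.

\begin{lemma}\label{lem:part}
Let $\eta=5^{-n}/(4\sum_kb_k)$, $r_k=5^{-k}$ and $r_k'=r_k+\eta b_k$. Then $\bm r$ and $\bm r'$ are admissible. Let $E$ and $E'$ be selectors for them that share their output and no other variable. If the \textsc{Partition} instance is solvable, then $\min(E+E')=E_0+E_0'$. Otherwise
\[
\min(E+E')\ge E_0+E_0'+\tfrac12\min\{\rho,\rho'\}\,\eta^2 .
\]
\end{lemma}
\begin{proof}
Admissibility follows from $r_k\le r_k'\le\frac54r_k$. If $\bm\sigma$ and $\bm\sigma'$ first differ at index $k$, then
\[
|\bm\sigma^\top\bm r-\bm\sigma'^\top\bm r'|\ge\tfrac32r_k-\tfrac145^{-n}\ge\eta .
\]
If $\bm\sigma=\bm\sigma'$, the left side equals $\eta|\bm\sigma^\top\bm b|$. So $Z(\bm r)$ and $Z(\bm r')$ meet when the instance is solvable, and are at distance at least $\eta$ when it is not. Apply (S2) in the first case and (S1) in the second.
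\end{proof}

We call the last term in Lemma~\ref{lem:part} the \emph{gap}. To turn selectors into instances of \eqref{eq:main}, we choose a \emph{base point} $\bm x^0$ and a small rational $h>0$, substitute
\begin{equation}\label{eq:zoom}
x_i=x_i^0+h\xi_i,
\end{equation}
and set the bounds so that $\xi_i\in[-1,1]$.

\begin{lemma}\label{lem:vertex}
Let $\bar x$ be a concave point of $\phi$. Let $q_1,q_2$ be rational, and assume $x_i^0=\bar x$ if $q_2<0$. One can compute in polynomial time $w_i,a_i,\lambda_i$ and a constant $q_0$ such that, on $[-1,1]$,
\[
w_i(x_i-a_i)^2+\lambda_i\phi(x_i)=q_2\xi_i^2+q_1\xi_i+q_0+O\big((1+|q_2|)h\big).
\]
Moreover, $\lambda_i=0$ if $q_2\ge0$, and $w_i=1/h$ if $q_2\le0$.
\end{lemma}
\begin{proof}
Take $w_i=([q_2]_++h)/h^2$ and $\lambda_i=2[q_2]_-/(h^2|\phi''(\bar x)|)$, and expand $\phi$ to second order. Since $w_i>0$, any linear coefficient is obtained by a choice of $a_i$. Irrational coefficients occur only if $q_2<0$, and rounding them to polynomially many bits adds an error $O(h)$.
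\end{proof}

The error does not depend on $q_1$. Linear terms produced by the edges can therefore be cancelled, however large they are.

\section{Penalties and potentials in MRF inference}\label{sec:app}
The potentials in common use include the Gaussian $g(s)=s^2$, total variation $g(s)=|s|$, their sum, and the Huber potential
\[
g(s)=s^2\ \text{ for }|s|\le\tau,\qquad g(s)=2\tau|s|-\tau^2\ \text{ for }|s|>\tau,
\]
with a fixed rational $\tau>0$. Only the first of these is $C^2$.

\subsection{Sparse inference}
The $\ell_0$ penalty and the capped $\ell_1$ penalty $\min\{|x|,1\}$ are piecewise convex. SCAD and MCP each contain a strictly concave quadratic piece, so they have concave points. The penalties $\log(1+|x|)$ and $|x|^p$, with rational $0<p<1$, have the concave point $\bar x=1$.

\subsection{Robust inference}
The outlier model of \cite{GH} may discard an observation at a fixed cost. For Gaussian noise this amounts to the piecewise convex loss $\min\{(x_i-a_i)^2,d_i\}$. Its smooth counterpart with total variation is
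\begin{equation}\label{eq:robust}
\min_{\bm\ell\le\bm x\le\bm u}\ \sum_{i\in\mathcal V}\lambda_i\phi(x_i-a_i)+\sum_{[i,j]\in\mathcal E}c_{ij}|x_i-x_j| .
\end{equation}
Call $\phi$ a \emph{smooth robust loss} if it is even, has a concave point, and is $C^3$ near $0$ with $\phi(0)=0$ and $\phi''(0)$ a positive rational. The Cauchy loss $\log(1+x^2)$ and the Tukey, Welsch and Geman--McClure losses are examples.

\section{Potentials with a kink}\label{sec:tv}
We first build a selector from separable quadratics and absolute differences, and then transfer it to \eqref{eq:main}.

\subsection{A total variation selector}
An edge $|\xi-y|$ pulls on $\xi$ with a force that depends only on which side of $\xi$ the vertex $y$ lies. We store the $k$th sign as the side on which a vertex $y_k$ lies relative to all later vertices. A second vertex $m_k$ lies on the opposite side. The forces from the $y_k$ recenter a convex parabola at the current partial sum of signs, and the forces from the $m_k$ recenter a concave one. The identity behind this is related to the expansion of a parabola in tent functions \cite{Yar}.

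Fix an admissible $\bm r$. The variables are $\xi_0$ and $y_k,m_k,s_k,t_k$ for $k=1,\dots,n$. For $k=1,\dots,n+1$ define
\[
F_k^+(\xi)=\xi^2+2\sum_{i<k}r_i|\xi-y_i|,\qquad
F_k^-(\xi)=-\xi^2+2\sum_{i<k}r_i|\xi-m_i| .
\]
The vertices $s_k$ and $t_k$ act as walls that confine $y_k$. Let
\begin{align*}
H_k={}&2F_k^+(m_k)+2F_k^+(s_k)+2F_k^+(t_k)+F_k^-(y_k)\\
&+5r_k(s_k-t_k)+8[s_k-y_k]_++8[y_k-t_k]_+,
\end{align*}
and
\begin{equation}\label{eq:E}
E=\sum_{k=1}^n13^{-k}H_k+\frac{13^{-n}}{12}\Big(6F_{n+1}^+(\xi_0)+F_{n+1}^-(\xi_0)\Big).
\end{equation}
Since $2[s]_+=|s|+s$, the function $E$ is a separable quadratic plus a nonnegative combination of absolute differences.

\begin{lemma}\label{lem:tv}
The function \eqref{eq:E} is a selector for $\bm r$ with $\rho=\frac5{12}13^{-n}$, and $E_0$ is computable in polynomial time.
\end{lemma}
\begin{proof}
\emph{The walls.} The variables $s_k,t_k$ occur only in $H_k$. Apart from its last two terms, $H_k$ is Lipschitz in each of them on $[-1,1]$, with constant at most $2(2+\frac23)+\frac54<8$. Replacing $s_k$ by $\min\{s_k,y_k\}$ and $t_k$ by $\max\{t_k,y_k\}$ therefore does not increase $E$. In proving (S1) we may assume $s_k\le y_k\le t_k$.

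\emph{Reading the signs.} Set $p_1=0$. Recursively, choose $\sigma_k\in\{-1,1\}$ with $\sigma_k(y_k-p_k)\ge0$, and set $p_{k+1}=p_k+\sigma_kr_k$. Define
\[
\hat y_k=\sigma_k(y_k-p_k)/r_k,\qquad \hat m_k=\sigma_k(m_k-p_k)/r_k .
\]
Let $\hat s_k\le\hat t_k$ be the images of the two walls under the same map. Then $\hat y_k\ge0$, $\hat s_k\le\hat y_k\le\hat t_k$, and $s_k-t_k=r_k(\hat s_k-\hat t_k)$. For every $\xi$,
\begin{equation}\label{eq:sign}
|\xi-y_i|\ge\sigma_i(y_i-\xi),\qquad|\xi-m_i|\ge\sigma_i(\xi-m_i).
\end{equation}
Combining \eqref{eq:sign} with $p_k=\sum_{i<k}\sigma_ir_i$ and $p_k^2=\sum_{i<k}(2\sigma_ir_ip_i+r_i^2)$ gives
\begin{align*}
F_k^+(\xi)&\ge(\xi-p_k)^2+\sum_{i<k}r_i^2(2\hat y_i-1),\\
F_k^-(\xi)&\ge-(\xi-p_k)^2+\sum_{i<k}r_i^2(1-2\hat m_i).
\end{align*}

\emph{Decoupling.} We have $\sum_{k=i+1}^n13^{-k}+13^{-n}/12=13^{-i}/12$. So in \eqref{eq:E} the terms $F_k^+$ with $k>i$ have total weight $13^{-i}/2$, and the terms $F_k^-$ with $k>i$ have total weight $13^{-i}/12$. Summing the bounds above,
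\begin{equation}\label{eq:decouple}
E\ge\sum_{k=1}^n13^{-k}r_k^2\,e(\hat y_k,\hat m_k,\hat s_k,\hat t_k)+\tfrac5{12}13^{-n}(\xi_0-p_{n+1})^2,
\end{equation}
where
\[
e(y,m,s,t)=\big(2m^2-\tfrac m6\big)+(2s^2+5s)+(2t^2-5t)+(y-y^2)-\tfrac5{12}.
\]
We minimize $e$ subject to $y\ge0$ and $s\le y\le t$. The best choices are $m=\frac1{24}$, $s=-\frac54$ and $t=\max\{y,\frac54\}$. Up to a constant, what remains is
\[
2[y-\tfrac54]_+^2+y-y^2 .
\]
This is at least $-\frac5{16}$ on $[0,\frac54]$, and it equals $(y-2)^2-\frac78$ for $y\ge\frac54$. The minimum is thus $e^*=e(2,\frac1{24},-\frac54,2)$. Since $p_{n+1}\in Z(\bm r)$, inequality \eqref{eq:decouple} proves (S1) with $E_0=e^*\sum_k13^{-k}r_k^2$.

\emph{Equality.} Given any $\bm\sigma$, define the $p_k$ from it, set $\xi_0=p_{n+1}$, and place level $k$ so that
\[
(\hat y_k,\hat m_k,\hat s_k,\hat t_k)=(2,\tfrac1{24},-\tfrac54,2).
\]
Let $\xi$ be the output or a variable of a level $k>i$. Each variable of level $k$ is within $2r_k$ of $p_k$, and $r_{k-1}+2r_k\le2r_{k-1}$. It follows that $|\xi-p_{i+1}|\le r_i/2$, and in the same way that all variables lie in $[-\frac12,\frac12]$. Hence
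\[
\sigma_i(\xi-p_i)/r_i\in[\tfrac12,\tfrac32]\subset[\hat m_i,\hat y_i].
\]
Every use of \eqref{eq:sign} is then an equality, so $E=E_0$. This proves (S2).
\end{proof}

\begin{theorem}\label{thm:kink}
If $g$ has a kink and $\phi$ has a concave point, then \eqref{eq:main} is NP-hard.
\end{theorem}
\begin{proof}
Form $E+E'$ from Lemmas~\ref{lem:part} and~\ref{lem:tv}, and give each variable a vertex with base value $\bar x$. Let $\bar s$ be a kink of $g$. There are rationals $\nu$ and $\mu>0$ such that, for $|\delta|\le2$ and small $h$,
\[
g(\bar s+h\delta)=g(\bar s)+\nu h\delta+\mu h|\delta|+O(h^2).
\]
For each term $c|\xi_i-\xi_j|$, add a vertex $k$ with base value $\bar x-\bar s$, joined to $i$ and to $j$ by edges of weight $c/(\mu h)$. Under \eqref{eq:zoom}, these two edges contribute
\[
c|\xi_i-\xi_k|+c|\xi_j-\xi_k|+\text{an affine function}+O(ch).
\]
The minimum of the first two terms over $\xi_k\in[-1,1]$ is $c|\xi_i-\xi_j|$. Lemma~\ref{lem:vertex} supplies the separable part of $E+E'$ and cancels the affine functions.

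After a known constant is subtracted, the value of the instance differs from $\min(E+E')$ by at most $h$ times a polynomial in $n$. Some $h$ of polynomial bit length makes this smaller than a quarter of the gap. The value, to within a quarter of the gap, then decides \textsc{Partition}.
\end{proof}

\begin{remark}
The reduction uses large numbers, as it must in view of the pseudo-polynomial algorithms of \cite{Bach19,ALS}. It also shows that their dependence on $1/\varepsilon$ is optimal up to the exponent. Under the exponential time hypothesis, \textsc{Partition} with $n$ numbers of $O(n)$ bits has no $2^{o(n)}$ algorithm, by sparsification \cite{IPZ} and the standard reduction from 3-SAT. For such inputs, $1/\varepsilon$ and the largest magnitude $U$ in our instance are $2^{O(n)}$. So the hypothesis excludes a running time of $(U/\varepsilon)^{o(1)}$ times a polynomial in the input length.
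\end{remark}

\subsection{Implications for total variation and isotonic models}
\begin{corollary}\label{cor:tv}
The following problems are NP-hard:
\begin{enumerate}
\item problem \eqref{eq:main} with $g(s)=|s|$ and no bounds, if $\phi$ has a concave point;
\item problem \eqref{eq:robust}, if $\phi$ is a smooth robust loss;
\item minimizing a separable quadratic over the order polytope $\{\bm x\in[0,1]^P:x_i\le x_j\text{ whenever }i\preceq j\}$ of a poset $P$.
\end{enumerate}
\end{corollary}
\begin{proof}
(1) Here $\bar s=0$, so all vertices in the proof of Theorem~\ref{thm:kink} have the same bounds $[\ell,u]$. Let $f_i$ be the term of vertex $i$. Since $\phi$ is nonnegative and is Lipschitz near $\bar x$, there is a $K$ of polynomial length with
\[
f_i(x)\ge f_i(x')-K|x-x'|\qquad\text{for all }x\in\R,\ x'\in[\ell,u].
\]
Projecting all coordinates onto $[\ell,u]$ does not increase any edge term. So the bounds can be replaced by the terms $K(|x_i-\ell|+|x_i-u|)$, which changes the value by a known constant. Now replace the numbers $\ell$ and $u$ in these terms by two new vertices, with observations $\ell$ and $u$ and data weight $w$. This lowers the value by at most $(|\mathcal V|K)^2/(2w)$, which is negligible for large $w$.

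(2) Every variable of $E+E'$ has a nonzero quadratic coefficient, so its separable term is $q(\xi-\zeta)^2$ plus a constant. Put $x=h\xi$, and divide the edge weights by $h$. If $q>0$, use the observation $h\zeta$ with weight $2q/(h^2\phi''(0))$. If $q<0$, use two vertices with observations $h\zeta\pm\bar x$, each with weight $q/(h^2\phi''(\bar x))$, suitably rounded. Join them by an edge heavy enough to force equal values. Their linear Taylor terms cancel because $\phi$ is even. In both cases the error is $O(|q|(1+|\zeta|)^3h)$.

(3) Replace each $|\xi_i-\xi_j|$ in $E+E'$ by $2\xi_{ij}-\xi_i-\xi_j$, with a new variable $\xi_{ij}\in[-1,1]$ satisfying $\xi_{ij}\ge\xi_i$ and $\xi_{ij}\ge\xi_j$. Then map $[-1,1]$ onto $[0,1]$.
\end{proof}

The problem in part (3) is a convex program if all its terms are convex, and a minimum cut problem if all are concave. Mixing the two kinds is what makes it hard.

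\section{A single penalized vertex}\label{sec:one}
The selector \eqref{eq:E} uses a concave vertex for each sign. When $g$ has both curvature and a singularity, the edges can generate all the signs, and one concave vertex is enough.

\subsection{A chain of rectifiers}
Let $\delta$ be the difference between the values at two vertices. A \emph{resistor} between them has energy $2\kappa\delta^2$, with $\kappa>0$. A \emph{diode} has energy $2A(\delta)$, where
\[
A(\delta)=\alpha[\delta]_+^2+\beta[\delta]_-^2,\qquad\alpha>\beta\ge0 .
\]
Let $N=2n+1$, and take pairs of vertices $(P_j,Q_j)$ for $j=0,\dots,N$. The value at $P_0$ is the output $\xi_0$, and the value at $Q_0$ is fixed to $0$. \emph{Stage} $j<N$ connects $(P,Q)=(P_j,Q_j)$ to $(P',Q')=(P_{j+1},Q_{j+1})$ as follows.
\begin{itemize}
\item For even $j$ it is a \emph{link}: two equal resistors, $PP'$ and $QQ'$.
\item For odd $j$ it is a \emph{bridge}: four equal diodes, on the differences $\xi_P-\xi_{P'}$, $\xi_Q-\xi_{P'}$, $\xi_{Q'}-\xi_P$ and $\xi_{Q'}-\xi_Q$.
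\end{itemize}
A last resistor joins $P_N$ to $Q_N$. The parameters are arbitrary rationals and may vary with the stage. Let $W$ be the total energy.

A bridge is the usual full-wave rectifier. It passes on the absolute value of its input. Seen from the input it nevertheless behaves like a linear resistor, as do the constant-resistance lattice sections of Zobel \cite{Zob}.

\begin{lemma}\label{lem:bridge}
For admissible $\bm r$, one can compute in polynomial time numbers $\gamma_0,\rho>0$ and an affine function $L$ such that $E=W+L-\gamma_0\xi_0^2$ is a selector for $\bm r$ with $E_0=0$. Inequality \textup{(S1)} holds for all real values of the variables.
\end{lemma}
\begin{proof}
Let $v_j=\xi_{P_j}-\xi_{Q_j}$. Consider stage $j$, and write $v=v_j$ and $v'=v_{j+1}$. Let $d$ be the midpoint of $\xi_P,\xi_Q$ minus the midpoint of $\xi_{P'},\xi_{Q'}$. The differences in a link are $d\pm(v-v')/2$. Those in a bridge are $(v-v')/2\pm d$ and $(-v-v')/2\pm d$. By convexity, the energy of the stage is at least
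\[
W_j(v,v')=\begin{cases}\kappa(v-v')^2&\text{for a link,}\\ A(v-v')+A(-v-v')&\text{for a bridge,}\end{cases}
\]
with equality when $d=0$.

Write the energy of the last resistor as $2\gamma_Nv_N^2$. We define $\theta_j\in(0,1)$ and $\gamma_j>0$ backwards from $\gamma=\gamma_{j+1}$. For a link, put $\theta_j=\kappa/(\kappa+\gamma)$ and $\gamma_j=\theta_j\gamma$. Then
\begin{equation}\label{eq:link}
W_j+\gamma v'^2=\gamma_jv^2+(\kappa+\gamma)(v'-\theta_jv)^2 .
\end{equation}
For a bridge, put
\[
\theta_j=\frac{\alpha-\beta}{\alpha+\beta+\gamma},\qquad\gamma_j=\alpha+\beta-(\alpha-\beta)\theta_j .
\]
When $|v'|\le|v|$ we have $W_j=\alpha(|v|-v')^2+\beta(|v|+v')^2$. So the convex function $v'\mapsto W_j+\gamma v'^2$ is minimized at $\theta_j|v|$, with value $\gamma_jv^2$. Strong convexity gives
\begin{equation}\label{eq:bridge}
W_j+\gamma v'^2\ge\gamma_jv^2+\gamma(v'-\theta_j|v|)^2 .
\end{equation}
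Each $\gamma_j$ is a linear fractional function of $\gamma_{j+1}$, so all these numbers have polynomial length.

Let $\Theta_j=\theta_0\cdots\theta_{j-1}$. Define the $1$-Lipschitz maps
\[
T_0(v)=\theta_0v,\qquad T_{2k-1}(v)=\theta_{2k-1}|v|,\qquad T_{2k}(v)=\theta_{2k}(v-\Theta_{2k}r_k)
\]
for $k=1,\dots,n$. Replacing $\theta_jv$ by $T_j(v)$ on the right of \eqref{eq:link} adds an affine function of $(v,v')$. Let $L$ be the sum of these functions over the links. With $e_j=v_{j+1}-T_j(v_j)$, relations \eqref{eq:link} and \eqref{eq:bridge} telescope to
\begin{equation}\label{eq:tele}
E\ge\sum_{j<N}\gamma_{j+1}e_j^2+\gamma_Nv_N^2 .
\end{equation}
Equality holds if all $e_j$ vanish and all pairs have the same midpoint.

The composition $T_{N-1}\circ\dots\circ T_0$ equals $\Theta_Nf_n$, where $f_0(v)=v$ and $f_k=|f_{k-1}|-r_k$. Since $r_1>\sum_{k>1}r_k$,
\[
\dist\big(v,Z(r_1,\dots,r_n)\big)=\dist\big(|v|-r_1,Z(r_2,\dots,r_n)\big).
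\]
By induction, $|f_n(v)|=\dist(v,Z(\bm r))$. The Lipschitz property now gives
\[
\Theta_N\dist(\xi_0,Z(\bm r))\le\sum_{j<N}|e_j|+|v_N| .
\]
With \eqref{eq:tele} and the Cauchy--Schwarz inequality, this proves (S1) for $\rho=\Theta_N^2\min_j\gamma_j/(N+1)$.

For (S2), let $\xi_0\in Z(\bm r)$. Set $v_{j+1}=T_j(v_j)$, and give $P_j,Q_j$ the values $(\xi_0\pm v_j)/2$. Then $|v_j|\le\frac13$ for all $j$ and $v_N=0$, so $E=0$.
\end{proof}

\begin{theorem}\label{thm:one}
Suppose that $g$ is neither $C^2$ nor piecewise linear, and that $\phi$ has a concave point. Then \eqref{eq:main} is NP-hard with one penalized vertex, even on planar graphs of maximum degree three with all $c_{ij}=1$ and all $w_i$ equal.
\end{theorem}
\begin{proof}
Take the chains for $\bm r$ and $\bm r'$ of Lemma~\ref{lem:part}, sharing $P_0$ and $Q_0$. Give all $P_j,Q_j$ the base value $\bar x$, and fix $Q_0$ by equal bounds. Every edge has weight $h^{-2}$. We realize resistors and diodes by paths. Below, edge energies are stated up to affine terms and errors $O(h)$.

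An edge whose base difference $s$ is interior to a piece of $g$ has energy $\frac12g''(s)\delta^2$. As $g$ is not piecewise linear, there is a rational $s_0$ interior to a piece with $g''>0$ near $\pm s_0$. Let $\bar s$ be a breakpoint at which $g$ is not $C^2$. An edge with base difference $\bar s$ has energy
\[
\frac\mu h[\delta]_++\kappa_+[\delta]_+^2+\kappa_-[\delta]_-^2,
\]
where $\mu\ge0$ is the jump of $g'$ and $\kappa_\pm=\frac12g''(\bar s\pm)\ge0$. If $\mu=0$, we may assume $\kappa_+>\kappa_-$, replacing $\bar s$ by $-\bar s$ if necessary.

A \emph{wire of span $D$} is a path of $2M$ edges whose base differences alternate between $s_0+D/(2M)$ and $-s_0+D/(2M)$. Fix $M$ so large that, for $D\in\{0,-\bar s\}$, these differences lie in the above neighborhoods of $\pm s_0$. After minimization over its inner vertices, a wire has energy $k\delta^2$ for some rational $k>0$. A wire of span $0$ is therefore a resistor.

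Now put an edge with base difference $\bar s$ in series with a wire of span $-\bar s$. For $|\delta|\le2$ and small $h$, the minimum energy of this path is
\[
k_+[\delta]_+^2+k_-[\delta]_-^2,\qquad k_-=\frac{k\kappa_-}{k+\kappa_-},\qquad
k_+=\begin{cases}k&\text{if }\mu>0,\\[2pt] \dfrac{k\kappa_+}{k+\kappa_+}&\text{if }\mu=0.\end{cases}
\]
Since $k_+>k_-\ge0$, the path is a diode. In both kinds of path, the optimal inner values of $\xi$ lie between the values at the ends, so the bounds do not interfere.

Apply Lemma~\ref{lem:bridge} with these parameters. Lemma~\ref{lem:vertex} supplies all linear terms, and the term $-(\gamma_0+\gamma_0')\xi_0^2$ at $P_0$. Only $P_0$ is penalized, and $w_i=1/h$ for every $i$. Some $h$ of polynomial length makes the total error smaller than a quarter of the gap. Multiplying the objective by $h^2$ gives unit edge weights.

Finally, each bridge is a cycle through $P,P',Q,Q'$ in this order. Drawing these cycles concentrically, one chain inward and the other outward, gives a plane graph of maximum degree three.
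\end{proof}

\subsection{The Huber potential on a grid}
\begin{corollary}\label{cor:grid}
Let $g$ be the Huber potential and let $\phi$ have a concave point. Then \eqref{eq:main} is NP-hard on square grids with all $c_{ij}=1$, all $w_i$ equal, one penalized pixel, and finite bounds at only two pixels.
\end{corollary}
\begin{proof}
Use the grid $\{-4n-4,\dots,4n+4\}^2$. Let \emph{ring} $R$ be the cycle of pixels of sup-norm $R$. Put $P_0$ and $Q_0$ at $(\pm(2n+3),0)$. The first chain uses rings $2n+2,2n,\dots,2$, and the second uses rings $2n+4,2n+6,\dots,4n+4$.

In each chain, the first $n$ rings are the bridges and the last ring is the closing resistor. The first link consists of the edges from $P_0$ and $Q_0$ to the first ring. Each later link consists of two paths of length two between consecutive rings. These links run alternately along the vertical and the horizontal axis, starting with the vertical one. The used pixels induce exactly this subgraph.

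Pixels of links and closing rings have base value $\bar x$. Each quarter of a bridge ring has $2R$ edges. Traversing it in the direction of its diode, give one edge the base difference $-\tau$ and the others $\tau/(2R-1)$. The first edge has energy $[\delta]_+^2$ and the others have energy $\delta^2$, so the quarter is a diode.

All base values so far are within $\tau$ of $\bar x$. Give the unused pixels the base value $\bar x+3\tau$. Edges between used and unused pixels then lie in the affine part of $g$. Edges between unused pixels contribute squares, which vanish when these pixels have $\xi=0$. So the proof of Theorem~\ref{thm:one} applies.

It remains to drop the bounds away from $P_0$ and $Q_0$. Let $\Psi_h(\bm\xi)$ be the sum of the edge terms and the linear terms. It is convex. On $\|\bm\xi\|_\infty\le\tau/(3h)$ it agrees exactly, up to a constant, with the function $\Psi$ consisting of $W+L+W'+L'$ and the squares between unused pixels.

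For fixed $\xi_0\in[-1,1]$, minimizing $\Psi$ is a convex quadratic program that is bounded below and whose coefficients do not depend on $h$. By Cramer's rule applied to its optimality conditions, it has a minimizer of norm at most $2^q$, where $q$ is polynomial in the size of the \textsc{Partition} instance. If $\tau/(3h)>2^q$, this point is a local minimizer of $\Psi_h$ for that $\xi_0$, and hence a global one. The remaining terms $h\xi_i^2$ at unpenalized pixels are nonnegative. So the lower bound for unsolvable instances holds without the bounds, and the upper bound for solvable ones is unchanged.
\end{proof}

\subsection{Quadratic and piecewise linear potentials}
The Gaussian and total variation potentials escape Theorem~\ref{thm:one} because their solution paths are short. For quadratic $g$, this is the monotonicity that underlies the parametric algorithm of \cite{GH}.

\begin{proposition}\label{prop:path}
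Let $g$ be quadratic or piecewise linear, and let $\phi$ be piecewise polynomial. Then \eqref{eq:main} with one penalized vertex is polynomially solvable.
\end{proposition}
\begin{proof}
As before, assume that the bounds are finite. Let vertex $1$ be the penalized one. Let $\bm x(t)$ minimize the objective without the penalty, subject to $x_1=t$. This point is unique and continuous in $t$. For rational $t$ it is found exactly by convex quadratic programming.

The \emph{pattern} of $t$ records the active bounds, and the open piece or breakpoint of $g$ that contains each edge difference. For a fixed pattern, the optimality conditions are linear in $t$, $\bm x$ and the multipliers. So each pattern occupies an interval, on which $\bm x(t)$ is affine. We claim that only polynomially many patterns occur.

If $g$ is quadratic, then $\bm x(t)$ is nondecreasing by submodularity \cite{Top}. The status of each vertex therefore changes at most twice.

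Let $g$ be piecewise linear, and fix a pattern. The objective then separates over the components of the graph formed by the edges that sit at breakpoints. The component of vertex $1$ moves at unit speed, and all others stand still. Thus $t-x_i(t)$ is nondecreasing along the whole path. While $i$ moves, this quantity is a signed sum of fewer than $|\mathcal V|$ breakpoints of $g$. Since $g$ is fixed, there are $|\mathcal V|^{O(1)}$ such sums. So $\bm x(t)$ has polynomially many affine pieces, and on each of them the pattern changes $O(|\mathcal V|+|\mathcal E|)$ times. This proves the claim.

The convex part of the objective has a Lipschitz constant $K$ of polynomial length, so its value at $\bm x(t)$ is $K$-Lipschitz in $t$. Bisect $[\ell_1,u_1]$ until each interval $[t,t']$ has equal patterns at its ends or has length at most $\varepsilon/(2K)$. By the claim, this produces polynomially many intervals. One of the segments from $\bm x(t)$ to $\bm x(t')$ contains an $\varepsilon/2$-optimal point. Along a segment the objective is a univariate piecewise polynomial, which can be minimized to accuracy $\varepsilon/2$ in polynomial time.
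\end{proof}

\section{The classifications}\label{sec:class}
\begin{theorem}\label{thm:main}
Let $\phi$ be piecewise polynomial.
\begin{enumerate}
\item Suppose that $g$ is not $C^2$. Then \eqref{eq:main} is polynomially solvable if $\phi$ is piecewise convex, and NP-hard otherwise.
\item Suppose that all pieces of $g$ have degree at most two. Then \eqref{eq:main} with one penalized vertex is polynomially solvable if $g$ is quadratic, $g$ is piecewise linear, or $\phi$ is piecewise convex. It is NP-hard otherwise.
\end{enumerate}
\end{theorem}
\begin{proof}
The polynomial cases are Propositions~\ref{prop:easy} and~\ref{prop:path}. In the other cases $\phi$ has a concave point. For (1), apply Theorem~\ref{thm:kink} if $g$ has a kink. If it has none, then $g$ is $C^1$ and not $C^2$, so it is not piecewise linear and Theorem~\ref{thm:one} applies. For (2), a $C^2$ function whose pieces have degree at most two is a single quadratic. So Theorem~\ref{thm:one} covers every remaining $g$.
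\end{proof}

\begin{table}[h]
\caption{Complexity of \eqref{eq:main} for three standard potentials.}
\small
\begin{tabular}{lccc}
\toprule
& $\ell_0$, capped $\ell_1$ & \multicolumn{2}{c}{SCAD, MCP}\\
Potential & any vertices & one vertex & any vertices\\
\midrule
Gaussian & polynomial & polynomial & not treated here\\
Total variation & polynomial & polynomial & NP-hard\\
Huber & polynomial & NP-hard & NP-hard\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:end}
For the potentials in Theorem~\ref{thm:main}(1), jumps and concave corners of a penalty do not affect polynomial solvability, while any interval of strict concavity destroys it. Smoothing the indicators of \cite{GH} can therefore turn a polynomial problem into an NP-hard one. The hardness is in the ordinary sense and concerns solutions of high accuracy. Our reductions need a potential that is not $C^2$. They say nothing about the Gaussian potential with many penalized vertices, or about potentials such as $|s|^p$ with $p>1$ and $p\ne2$.

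\end{document}
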